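\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\jac}{jac}

\title[Transference for integer hulls]{Distance-sparsity transference for vertices of integer hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aliev, Celaya, Henk and Williams proved a distance-sparsity transference bound for corner polyhedra and asked for an extension to the integer hull $P_I$ of a general polyhedron $P=\{x\in\R^n_{\ge0}:Ax=b\}$, $A\in\Z^{m\times n}$. We give such an extension in both directions. Every vertex $z^*$ of $P_I$ lies within Euclidean distance
\[
\sqrt{r+4m+3}\,\Bigl(2^{-r}\sqrt{\det(AA^\top)}+\sqrt r\Bigr)
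\]
of a vertex of $P$, where $r$ counts the nonzero nonbasic entries of $z^*$. Conversely, if $P_I\neq\emptyset$, every vertex of $P$ lies within distance $4^{m+3}\sqrt r\,2^{-r}\sqrt{\det(AA^\top)}$ of a vertex $z^*$ of $P_I$. In both bounds the order $\sqrt r\,2^{-r}$ of the coefficient of the determinant is optimal for fixed $m$. We also improve the known bound for Gomory relaxations at degenerate vertices.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

This paper carries the distance-sparsity transference of Aliev, Celaya, Henk and Williams \cite{ACHW} from corner polyhedra to the integer hulls of arbitrary polyhedra in standard form. This extension was posed in \cite{ACHW} as an open problem.

Proximity bounds, such as those of Cook et al.\ \cite{CGST} and of Eisenbrand and Weismantel \cite{EW}, limit how far an integer solution has to be from a vertex of the linear relaxation. Sparsity bounds, such as those of Eisenbrand and Shmonin \cite{ES} and of Aliev et al.\ \cite{Support}, limit the number of its nonzero entries. A transference bound says that the two quantities cannot be large at the same time.

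Throughout, $A\in\Z^{m\times n}$ has rank $m<n$ and $b\in\Z^m$. For $\tau\subseteq\{1,\dots,n\}$ we write $\bar\tau$ for the complement, and $A_\tau$ and $x_\tau$ for the corresponding column submatrix and subvector. The set $\tau$ is \emph{independent} if the columns of $A_\tau$ are linearly independent, and it is a \emph{basis} if in addition $|\tau|=m$. We put $\|x\|_0=|\supp(x)|$. Let $\Sigma(A)$ and $\gcd(A)$ be the largest absolute value and the greatest common divisor of the $m\times m$ minors of $A$, and let $\Delta(A)=\sqrt{\det(AA^\top)}$. For independent $\tau$ set
\[
P_\tau(A,b)=\{x\in\R^n:Ax=b,\ x_{\bar\tau}\ge0\},\qquad
C_\tau(A,b)=\conv(P_\tau(A,b)\cap\Z^n).
\]
For $\tau=\emptyset$ these are the polyhedron $P=P(A,b)$ and its \emph{integer hull} $P_I=P_I(A,b)$. For a basis $\gamma$, the set $C_\gamma(A,b)$ is the \emph{corner polyhedron} of Gomory \cite{Gomory}. We say that a vertex $x^*$ \emph{has basis} $\gamma$ if $x^*_{\bar\gamma}=0$.

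The main theorem of \cite{ACHW} concerns a vertex $x^*$ of $P$ with basis $\gamma$ and a vertex $z^*$ of $C_\gamma(A,b)$. For $r=\|z^*_{\bar\gamma}\|_0\ge2$ it states that
\begin{equation}\label{eq:old}
\|x^*-z^*\|_\infty\,\frac{2^r}{r}\le\frac{\Sigma(A)}{\gcd(A)}.
\end{equation}
The point $z^*$ may have negative entries, and in \cite{ACHW} a bound for feasible points is deduced only for knapsacks with positive coefficients.

Two later papers come closest to the general problem. Aliev, Celaya and Henk \cite[Theorem 1]{ACH} bound the integrality gap for a unit cost vector by $s\,2^{m+1-s}\Delta(A)/\gcd(A)$, where $s$ is the support size of an optimal vertex of $P_I$. This controls $z^*-x^*$ in the direction of the cost vector only. Aliev, Averkov, Jones and Oertel \cite[Corollary 10]{AAJO} give an exponentially decaying bound for the sum of the $n-m$ smallest entries of a vertex of $P_I$. This bound does not involve a vertex of $P$. For the distance itself, the $\ell_2$-bound $\Delta(A)/\gcd(A)-1$ is proved in \cite[Theorem 3]{ACH} and \cite[Theorem 1]{AAJO}, and Kuhlmann and Xu \cite{KX} prove the sharp $\ell_\infty$-bound $\Sigma(A)/\gcd(A)-1$ for $m\le2$. To our knowledge, no distance bound that decays with the support was known for general integer hulls.

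To cover both determinant parameters at once, we write
\[
D_r(A)=\frac1{\gcd(A)}\,\min\biggl\{\Delta(A),\ \binom{r+m}{m}^{1/2}\Sigma(A)\biggr\}.
\]

\begin{thm}\label{t:hull}
Let $z^*$ be any vertex of $P_I(A,b)$. There is a vertex $x^*$ of $P(A,b)$ with a basis $\gamma$ such that, for $r=\|z^*_{\bar\gamma}\|_0$,
\begin{align}
\|x^*-z^*\|_2&\le\sqrt{r(r+4m+3)}\;\frac{D_r(A)}{2^r}\quad\text{and}\label{eq:mult}\\
\|x^*-z^*\|_2&\le\sqrt{r+4m+3}\,\Bigl(\frac{D_r(A)}{2^r}+\sqrt r\Bigr).\label{eq:add}
\end{align}
Moreover, $r$ is the dimension of the smallest face of $P(A,b)$ containing $z^*$.
\end{thm}

Note that $r\ge\|z^*\|_0-m$. By Theorem \ref{t:sharp} below, the coefficient of $D_r(A)/2^r$ in \eqref{eq:add} cannot be less than $\sqrt r$, whatever additive term depending on $r$ and $m$ is allowed. It is therefore optimal up to a factor $1+o(1)$ as $r/m\to\infty$. For a single equation $a^\top x=b$, the bound \eqref{eq:add} gives
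\[
\|x^*-z^*\|_2\le(r+4)\bigl(2^{-r}\|a\|_\infty+1\bigr)
\]
for every vertex of the integer hull and for coefficients of arbitrary signs.

In the second result the vertex of $P$ is prescribed, as in the knapsack theorem \cite[Theorem 3]{ACHW}.

\begin{thm}\label{t:converse}
Suppose that $P(A,b)$ contains integer points, and let $x^*$ be any vertex of $P(A,b)$, with basis $\gamma$. There is a vertex $z^*$ of $P_I(A,b)$ such that, for $r=\|z^*_{\bar\gamma}\|_0$,
\begin{equation}\label{eq:converse}
\|x^*-z^*\|_2\le4^{m+3}\,\frac{\sqrt r}{2^r}\,D_r(A).
\end{equation}
\end{thm}

For every fixed $m$, this bound is optimal up to a constant factor. It applies even when all vertices of the corner polyhedron are infeasible.

\subsection{Transference for Gomory relaxations}

The next theorem extends \eqref{eq:old}, in its original norm, to all the polyhedra $C_\tau(A,b)$.

\begin{thm}\label{t:gomory}
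Let $\tau$ be independent, let $d=m-|\tau|$, and let $z^*$ be a vertex of $C_\tau(A,b)$. Put $\kappa=1$ if $b$ lies in the column span of $A_\tau$, and $\kappa=2$ otherwise. There is a vertex $x^*$ of $P_\tau(A,b)$ with a basis $\gamma\supseteq\tau$ such that, for $r=\|z^*_{\bar\gamma}\|_0$, we have $x^*=z^*$ if $r=0$, and
\begin{align}
\|x^*-z^*\|_\infty&\le\frac{\Sigma(A)}{\gcd(A)}-1&&\text{if }r=1,\label{eq:g1}\\
\|x^*-z^*\|_\infty\,\frac{2^r}{r}&\le\kappa\binom{r+d}{d}^{1/2}\frac{\Sigma(A)}{\gcd(A)}&&\text{if }r\ge2.\label{eq:g2}
\end{align}
\end{thm}

The case $d=0$ is \cite[Theorem 1]{ACHW}, and the case $d=m$ concerns $P_I$. If $\tau$ is the support of a vertex of $P$, then that point is the only vertex of $P_\tau(A,b)$ and $\kappa=1$. In this situation \cite[Theorem 2]{ACHW} gives \eqref{eq:g2} with the factor $r^d$ in place of $\binom{r+d}{d}^{1/2}$. The new factor is at most $(r+1)^{d/2}$, so it is smaller for all $r\ge2$ and $d\ge1$.

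\subsection{Lower bounds}

\begin{thm}\label{t:sharp}
Fix $\epsilon\in(0,1)$. The following hold with $\gcd(A)=1$.
\begin{enumerate}
\item[(i)] For all $m,r\ge1$ there are $A\in\Z^{m\times(m+r)}$ and $b,b'\in\Z^m$ as follows, where $\delta=(1-\epsilon)\sqrt r\,2^{-r}\Delta(A)$. Some vertex of $P_I(A,b)$ with full support has distance more than $\delta$ from every vertex of $P(A,b)$. The polyhedron $P(A,b')$ contains exactly one integer point $z^*$, and it has a vertex $x^*$ with basis $\gamma$ such that $\|z^*_{\bar\gamma}\|_0=r$ and $\|x^*-z^*\|_2>\delta$.

\item[(ii)] Let $d\ge1$, $r>3d$ and $m=2d+1$. There are $A\in\Z^{m\times(m+r)}$, $b\in\Z^m$, a vertex of $P(A,b)$ with support $\tau$ of size $m-d$, and a common vertex $z^*$ of $C_\tau(A,b)$ and $P_I(A,b)$ with full support, such that every vertex $x^*$ of $P(A,b)$ satisfies
\[
\|x^*-z^*\|_\infty\,\frac{2^r}{r}>(1-\epsilon)\Bigl(1-\frac{3d}r\Bigr)\Bigl(\frac43\Bigr)^d\Sigma(A).
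\]

\item[(iii)] For every $r\ge2$ there are $A\in\Z_{>0}^{1\times(r+1)}$, $b\in\Z$ and a linear function with unique minimisers $x^*$ on $P(A,b)$ and $z^*$ on $P_I(A,b)$, such that $\|z^*\|_0=r$ and $\|x^*-z^*\|_\infty>\Sigma(A)/2$.
\end{enumerate}
\end{thm}

By (ii), the inequality \eqref{eq:old} does not extend verbatim to integer hulls, and a factor exponential in $d$ is unavoidable in \eqref{eq:g2}. By (iii), the exponential decay is lost if the two vertices must optimise a prescribed objective. We do not determine whether the factor in \eqref{eq:g2} has to grow with $r$ for fixed $d$, or the best dependence on $m$ in \eqref{eq:converse}.

\section{Lattices and faces}

The determinant of a lattice is the volume of a fundamental cell in its linear span. For an injective linear map $T$ on a Euclidean space $V$, let $\jac(T|V)$ be the product of its singular values, equal to $1$ if $V=\{0\}$. Thus $\det(TL)=\jac(T|V)\det(L)$ whenever the lattice $L$ spans $V$. Computing volume as base times height, we get
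\begin{equation}\label{eq:height}
\jac(T|V)\le\|Tu\|_2\,\jac(T|V\cap u^\perp)\quad\text{for every unit vector }u\in V.
\end{equation}
We also use \emph{interlacing}, a consequence of the Courant--Fischer theorem. If a positive diagonal matrix is restricted to a subspace, then the $j$th smallest singular value of the restriction is at least the $j$th smallest diagonal entry, and the $j$th largest is at most the $j$th largest entry. A similar estimate appears in \cite[Lemma 2]{ACH}.

For $\mu\subseteq\{1,\dots,n\}$ put
\[
V_\mu=\{y\in\ker A:\supp(y)\subseteq\mu\},\qquad\Lambda_\mu=V_\mu\cap\Z^n.
\]
We write $G^J$ for the submatrix of a matrix $G$ formed by the rows in $J$.

\begin{lemma}\label{l:minors}
Let $r=\dim V_\mu\ge1$, and let the columns of $G\in\Z^{n\times r}$ be a basis of $\Lambda_\mu$. Then $|\mu|\le r+m$, all $r\times r$ minors of $G$ have absolute value at most $\Sigma(A)/\gcd(A)$, and $\det(\Lambda_\mu)\le D_r(A)$.
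\end{lemma}

\begin{proof}
We have $|\mu|=r+\rank A_\mu\le r+m$. Adding to $\mu$ an index that raises the rank does not change $V_\mu$. Hence we may assume that $\rank A_\mu=m$ and $|\mu|=r+m$. The duality between the Grassmann coordinates of orthogonal lattices \cite[Lemma 5G and Corollary 5I]{Schmidt} gives
\[
|\det G^J|=\frac{|\det A_{\mu\setminus J}|}{\gcd(A_\mu)}\qquad(J\subseteq\mu,\ |J|=r).
\]
All other maximal minors of $G$ vanish, and $\gcd(A)$ divides $\gcd(A_\mu)$. This bounds the minors. The Cauchy--Binet formula then bounds $\det(\Lambda_\mu)$.
\end{proof}

Part (ii) of the next lemma is the box-section argument of \cite{ACH} and \cite[Theorem 3]{AAJO}, applied to the sign-constrained coordinates only.

\begin{lemma}\label{l:face}
Let $\tau$ be independent and let $z$ be a vertex of $C_\tau(A,b)$. Put $\mu=\tau\cup\supp(z)$, $I=\mu\setminus\tau$, $r=\dim V_\mu$ and $F=\{x\in z+V_\mu:x_I\ge0\}$.
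\begin{enumerate}
\item[(i)] $F$ is the smallest face of $P_\tau(A,b)$ containing $z$. It is pointed and has dimension $r$, and each of its vertices has a basis $\gamma\supseteq\tau$ with $\|z_{\bar\gamma}\|_0=r$.
\item[(ii)] If $r\ge1$, the lattice $L=\{(y_i/(z_i+1))_{i\in I}:y\in\Lambda_\mu\}$ has rank $r$ and $\det(L)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\tau$ is independent, the map $y\mapsto y_I$ is injective on $V_\mu$. Hence $F$ is pointed and $L$ has rank $r$.

The set $F$ is the face defined by $x_{\bar\mu}=0$. Since $z_I>0$, it contains a neighbourhood of $z$ in $z+V_\mu$. If $x$ is a vertex of $F$, then $\tau\cup\supp(x)$ is an independent subset of $\mu$. Extend it to a maximal independent subset of $\mu$, and then to a basis $\gamma$. We obtain $\|z_{\bar\gamma}\|_0=|\mu\setminus\gamma|=|\mu|-\rank A_\mu=r$, which proves (i).

A nonzero point of $L\cap(-1,1)^I$ would give a nonzero $y\in\Lambda_\mu$ with $|y_i|\le z_i$ for $i\in I$. Then $z\pm y\in C_\tau(A,b)$, which is impossible at a vertex. By Minkowski's first theorem, the section of $(-1,1)^I$ by the span of $L$ therefore has volume at most $2^r\det(L)$. Vaaler's theorem \cite{Vaaler} states that every $r$-dimensional central section of this cube has volume at least $2^r$. This proves (ii).
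\end{proof}

\section{Proof of Theorem \ref{t:hull}}

The following lemma selects the vertex $x^*$. Here $e_1,\dots,e_s$ are the standard unit vectors.

\begin{lemma}\label{l:select}
Let $F\subseteq\R^s_{\ge0}$ be a polyhedron, $z\in F$ and $T\in\R^{s\times s}$. Then $F$ has a vertex $x$ with
\[
\|T(x-z)\|_2\le\sum_{i=1}^sz_i\|Te_i\|_2.
\]
\end{lemma}

\begin{proof}
Let $R$ be the right-hand side. As $F$ has finitely many vertices, it is enough to find, for each $\rho>R$, a vertex with $\|T(x-z)\|_2\le\rho$. Put $p=Tz$, so that $\|p\|_2\le R<\rho$, and define
\[
c_i=\rho\|Te_i\|_2-p^\top Te_i\ge0.
\]
Since $F$ is pointed and $c^\top x\ge0$ on $F$, some vertex $x$ minimises $c^\top x$. With $q=Tx$, the triangle inequality gives
\begin{equation}\label{eq:ellipsoid}
\rho\|q\|_2-p^\top q\le c^\top x\le c^\top z=\rho R-\|p\|_2^2\le\rho^2-\|p\|_2^2.
\end{equation}
The left-hand side is at least $(\rho-\|p\|_2)\|q\|_2$, so $\|q\|_2\le\rho+\|p\|_2$. If $\|q\|_2\le\rho-\|p\|_2$, then $\|q-p\|_2\le\rho$ at once. Otherwise $(\|q\|_2-\rho)^2\le\|p\|_2^2$. Bounding $-p^\top q$ by \eqref{eq:ellipsoid}, we then find
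\[
\|q-p\|_2^2\le(\|q\|_2-\rho)^2+\rho^2-\|p\|_2^2\le\rho^2.\qedhere
\]
\end{proof}

Write $z=z^*$ and apply Lemma \ref{l:face} with $\tau=\emptyset$. By part (i), it suffices to find a vertex $x^*$ of $F$ satisfying \eqref{eq:mult} and \eqref{eq:add} with $r=\dim F$. If $r=0$, take $x^*=z$. Now let $r\ge1$. We discard the coordinates outside $\mu=\supp(z)$ and work in $\R^s$, where $s=|\mu|\le r+m$.

Let $W$ be the diagonal matrix with entries $w_i=z_i+1\ge2$, and let $U=W^{-1}V_\mu$. Denote the singular values of $W$ on $U$ by $2\lambda_1\ge\dots\ge2\lambda_r$, so that all $\lambda_j\ge1$. Set
\[
E=\frac{D_r(A)}{2^r},\qquad K=r+4m+3,\qquad\nu=\sum_{j=2}^r(\lambda_j-1).
\]
Since $\Lambda_\mu=WL$, Lemmas \ref{l:minors} and \ref{l:face}(ii) give
\begin{equation}\label{eq:budget}
\lambda_1(1+\nu)\le\prod_{j=1}^r\lambda_j=\frac{\det(\Lambda_\mu)}{2^r\det(L)}\le E.
\end{equation}

Let $\Pi$ be the orthogonal projection onto $U$. The matrix $T=W\Pi W^{-1}$ acts as the identity on $V_\mu$. Lemma \ref{l:select} and the Cauchy--Schwarz inequality therefore give a vertex $x^*$ of $F$ with
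\[
\|x^*-z\|_2^2\le\Bigl(\sum_{i=1}^s\frac{z_i}{w_i}\|W\Pi e_i\|_2\Bigr)^2
\le\sum_{i=1}^s\Bigl(2-\frac2{w_i}\Bigr)^2\cdot\sum_{j=1}^r\lambda_j^2.
\]
Here we used $\sum_i\|W\Pi e_i\|_2^2=4\sum_j\lambda_j^2$.

By interlacing, the $r-1$ smallest of the numbers $w_i$ are at most $2\lambda_r,\dots,2\lambda_2$, respectively. For $\lambda\ge1$ we have $(2-1/\lambda)^2\le\lambda(2-1/\lambda)=2\lambda-1$. These indices thus contribute at most $r-1+2\nu$ to the first factor. Each of the remaining indices, of which there are at most $m+1$, contributes at most $4$. Hence
\begin{equation}\label{eq:master}
\|x^*-z\|_2^2\le(K+2\nu)\sum_{j=1}^r\lambda_j^2.
\end{equation}
The right-hand side is at most $K(1+\nu)^2r\lambda_1^2$, so \eqref{eq:budget} yields \eqref{eq:mult}.

For \eqref{eq:add}, note that $\lambda_j^2\le1+2\lambda_1(\lambda_j-1)$ for $j\ge2$, and that $\sum_j\lambda_j^2\le K\lambda_1^2$. By \eqref{eq:budget},
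\[
\Bigl(1+\frac{2\nu}K\Bigr)\sum_{j=1}^r\lambda_j^2
\le\lambda_1^2(1+2\nu)+2\lambda_1\nu+r-1
\le E^2+2E+r\le(E+\sqrt r)^2.
\]
Together with \eqref{eq:master}, this proves \eqref{eq:add}.\qed

\section{Proof of Theorem \ref{t:converse}}

As in the proof of \cite[Theorem 3]{ACH}, we study the lattice points in a symmetric convex set elongated along $z^*-x^*$. To gain the factor $2^r$, the set must be wider in the nonbasic directions, and it may then contain nonzero lattice points. A suitable choice of $z^*$ limits these points enough for a weighted count.

\subsection{A counting lemma}

The next lemma replaces the theorems of Minkowski and Vaaler. It combines Blichfeldt's averaging argument with a second moment estimate of the kind used by Erd\H{o}s and Moser for distinct subset sums \cite{Erdos}.

\begin{lemma}\label{l:count}
Let $L\subset\R^{r+\ell}$ be a lattice of rank $r$, where $r,\ell\ge1$. Put $Q=(-\frac12,\frac12)^{r+\ell}$ and $\Theta(L)=\sum_{u\in L}\vol(Q\cap(Q-u))$. Then
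\[
\Theta(L)\det(L)\ge(5/6)^\ell.
\]
\end{lemma}

\begin{proof}
Let $H$ be the span of $L$ and let $\Omega\subset H$ be a fundamental cell. Put $\phi(x)=|\{u\in L:x+u\in Q\}|$, and for $\xi\in H^\perp$ put $f(\xi)=\vol_r(Q\cap(H+\xi))$. Since $\phi$ is $L$-periodic,
\[
\int_{\Omega+\xi}\phi=f(\xi),\qquad
\int_{Q\cap(H+\xi)}\phi=\int_{\Omega+\xi}\phi^2\ge\frac{f(\xi)^2}{\det(L)}.
\]
Integrating over $\xi$ gives $\Theta(L)\det(L)\ge\int f^2$.

The function $f$ is the density of the projection onto $H^\perp$ of a uniform point of $Q$. Hence $\int\|\xi\|_2^2f(\xi)\,d\xi=\ell/12$. For $g(\xi)=\exp(-3\|\xi\|_2^2)$, Jensen's inequality gives $\int fg\ge e^{-\ell/4}$, while $\int g^2=(\pi/6)^{\ell/2}$. By the Cauchy--Schwarz inequality,
\[
\int f^2\ge\Bigl(\frac6{\pi e}\Bigr)^{\ell/2}\ge\Bigl(\frac56\Bigr)^\ell.\qedhere
\]
\end{proof}

\subsection{The choice of the vertex}

We choose $z=z^*$ in three steps. First, take an inclusion-minimal set $N\subseteq\bar\gamma$ for which
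\[
X=\{x\in P(A,b)\cap\Z^n:\supp(x)\subseteq\gamma\cup N\}
\]
is nonempty. Second, take an inclusion-maximal set $N_1\subseteq N$ for which
\[
X_1=\{x\in X:x_j=1\text{ for all }j\in N_1\}
\]
is nonempty, and put $N_2=N\setminus N_1$. These choices ensure that
\begin{equation}\label{eq:levels}
x_j\ge1\quad(x\in X,\ j\in N),\qquad x_j\ge2\quad(x\in X_1,\ j\in N_2).
\end{equation}
The set $\conv(X)$ is a face of $P_I$, and by \eqref{eq:levels} the set $\conv(X_1)$ is a face of $\conv(X)$. Third, let $z$ be a vertex of $\conv(X_1)$ that minimises
\[
\sigma(x)=\sum_{j\in N_2}x_j
\]
over $\conv(X_1)$. Then $z$ is a vertex of $P_I$ and $r=\|z_{\bar\gamma}\|_0=|N|$. If $r=0$, then $z=x^*$. We assume from now on that $r\ge1$.

Put $V=V_{\gamma\cup N}$ and $\Lambda=\Lambda_{\gamma\cup N}$, so that $\dim V=r$. Define
\[
v=z-x^*\in V,\qquad t(y)=\frac{v^\top y}{\|v\|_2^2},\qquad Z=\sigma(z)=\sigma(v).
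\]
Note that $v_N=z_N$ and $v\le z$, and that $Z=0$ exactly when $N_2=\emptyset$. For $i\in\gamma$ write $v_i=\alpha_i+\beta_iZ$, where
\[
(\alpha_i,\beta_i)=
\begin{cases}
\bigl(Z\lfloor v_i/Z\rfloor,\ v_i/Z-\lfloor v_i/Z\rfloor\bigr)&\text{if }v_i>0\text{ and }Z>0,\\
(v_i,0)&\text{otherwise.}
\end{cases}
\]
For $j\in N_2$ put $p_j=(z_j-2)/Z\ge0$. Let $T:V\to\R^{r+m+2}$ be the linear map with components
\begin{gather*}
\frac{y_j}2\quad(j\in N_1),\qquad\frac{y_j-p_j\sigma(y)}3\quad(j\in N_2),\\
y_i-\alpha_it(y)-\beta_i\sigma(y)\quad(i\in\gamma),\qquad Zt(y)-\sigma(y),\qquad t(y).
\end{gather*}
This map is injective, since $Ty=0$ forces $t(y)=\sigma(y)=0$ and then $y=0$.

\subsection{Lemmas for Theorem \ref{t:converse}}

\begin{lemma}\label{l:sign}
If $y\in\Lambda\setminus\{0\}$ and $\|Ty\|_\infty<1$, then one of $\pm y_{N_1}$ is a nonzero $0/1$ vector.
\end{lemma}

\begin{proof}
After a change of sign, $0\le t(y)<1$. The integer $\sigma(y)$ differs from $Zt(y)$ by less than $1$, so $0\le\sigma(y)\le Z$. We check that $y\le z$.
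\begin{itemize}
\item For $j\in N_1$ we have $|y_j|\le1=z_j$.
\item For $j\in N_2$ we have $y_j<3+p_jZ=z_j+1$.
\item For $i\in\gamma$ with $v_i\le0$ we have $y_i<1+v_it(y)\le1$, so $y_i\le0$.
\item For $i\in\gamma$ with $v_i>0$ we have $\alpha_i,\beta_i\ge0$, so $y_i<1+\alpha_i+\beta_iZ\le1+z_i$.
\end{itemize}
Hence $z-y\in X$. By \eqref{eq:levels}, all entries of $y_{N_1}$ lie in $\{0,-1\}$.

Assume that $y_{N_1}=0$. Then $z-y\in X_1$, and the choice of $z$ forces $\sigma(y)=0$. Consequently $Zt(y)<1$, and $|y_j|\le2$ for $j\in N_2$. Since $\gamma$ is a basis and $y\ne0$, we have $y_{N_2}\ne0$. Thus $Z>0$, and $y_{N_2}$ has a positive entry. Put
\[
k=\min\{\lfloor z_j/y_j\rfloor:j\in N_2,\ y_j>0\}\le Z.
\]
The vector $z-ky$ is nonnegative on $N$, and one of its entries in $N_2$ equals $0$ or $1$.

It is also nonnegative on $\gamma$. Indeed, if $v_i\le0$, then $y_i\le0$. If $v_i>0$, then $y_i<1+\alpha_it(y)\le1+\lfloor v_i/Z\rfloor$, so $y_i\le v_i/Z$ and $ky_i\le v_i\le z_i$. Therefore $z-ky\in X_1$, contrary to \eqref{eq:levels}.
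\end{proof}

\begin{lemma}\label{l:theta}
We have $\Theta(T\Lambda)\le3$.
\end{lemma}

\begin{proof}
Let $T'$ consist of the components of $T$ not indexed by $N_1$, and let $Q'$ be the corresponding factor of the cube $Q$. For $\omega\in Q'$ put
\[
Y(\omega)=\{y\in\Lambda:|y_j|\le1\text{ for }j\in N_1,\ \omega+T'y\in Q'\}.
\]
A coordinate $j\in N_1$ contributes the factor $\max\{0,1-|y_j|/2\}$ to the volume of $Q\cap(Q-Ty)$. Hence
\[
\Theta(T\Lambda)=\int_{Q'}\sum_{y\in Y(\omega)}2^{-\|y_{N_1}\|_0}\,d\omega.
\]

Fix $\omega$. Every $y\in Y(\omega)$ satisfies $\|Ty\|_\infty<1$. By Lemma \ref{l:sign}, the nonzero elements of $Y(\omega)$ have $y_{N_1}\ne0$ and fall into two classes, according to whether $y_{N_1}\ge0$ or $y_{N_1}\le0$.

Let $y\ne y'$ lie in the same class. Then $|y_j-y'_j|\le1$ for $j\in N_1$ and $T'(y-y')\in Q'-Q'$, so $\|T(y-y')\|_\infty<1$. By Lemma \ref{l:sign} again, one of the supports of $y_{N_1}$ and $y'_{N_1}$ strictly contains the other. Thus each class has at most one element for each value of $\|y_{N_1}\|_0$. The integrand is therefore at most $1+2\sum_{k\ge1}2^{-k}=3$, and $Q'$ has volume $1$.
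\end{proof}

\begin{lemma}\label{l:jac}
We have
\[
\jac(T|V)\le\frac{2\sqrt{13r}}{3\|v\|_2}\,\bigl(1+\sqrt{9m+10}\bigr)\,\frac{3^m}{2^r}.
\]
\end{lemma}

\begin{proof}
The components of $Tv$ are $1/2$ on $N_1$, $2/3$ on $N_2$, $1$ in the last place, and $0$ elsewhere. Hence $\|Tv\|_2^2\le4r/9+1\le13r/9$. With $H=V\cap v^\perp$, inequality \eqref{eq:height} gives
\begin{equation}\label{eq:split}
\jac(T|V)\le\frac{\sqrt{13r}}{3\|v\|_2}\,\jac(T|H).
\end{equation}

Let $q=|N_2|$, and let $S$ be the diagonal map on $\R^{\gamma\cup N}$ with entries $1/2$ on $N_1$, $1/3$ on $N_2$ and $1$ on $\gamma$. By interlacing, $\jac(S|H)$ is at most the product of the $r-1$ largest of these $r+m$ entries. Each of the $m+1$ omitted entries is at least $1/3$, so
\[
\jac(S|H)\le3^{m+1}\det(S)=3^{m+1}2^{-r}(2/3)^q.
\]

On $H$ we have $t=0$. Hence $Ty=(Sy,0,0)-\sigma(y)h$, where $h$ has entries $0$ on $N_1$, $p_j/3$ on $N_2$ and $\beta_i$ on $\gamma$, followed by $1$ and $0$. Since $\sum_jp_j\le1$ and $0\le\beta_i<1$, we have $\|h\|_2^2\le m+10/9$. Also $|\sigma(y)|\le3\sqrt q\,\|Sy\|_2$.

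It follows that the map $Sy\mapsto Ty$ on $SH$ has norm at most $1+\sqrt{q(9m+10)}$. It is an isometry on the subspace $\sigma(y)=0$, which has codimension at most one. By \eqref{eq:height},
\[
\jac(T|H)\le\bigl(1+\sqrt{q(9m+10)}\bigr)\Bigl(\frac23\Bigr)^q\frac{3^{m+1}}{2^r}
\le2\bigl(1+\sqrt{9m+10}\bigr)\frac{3^m}{2^r}.
\]
The last step is immediate for $q=0$. For $q\ge1$ it follows from $\sqrt q\,(2/3)^q\le2/3$. Now apply \eqref{eq:split}.
\end{proof}

\subsection{Completion of the proof}

Apply Lemma \ref{l:count} to $T\Lambda$ with $\ell=m+2$. By Lemmas \ref{l:theta} and \ref{l:minors},
\[
\tfrac13(5/6)^{m+2}\le\det(T\Lambda)\le\jac(T|V)\,D_r(A).
\]
Lemma \ref{l:jac} turns this into
\[
\|v\|_2\le\frac{72\sqrt{13}}{25}\,\bigl(1+\sqrt{9m+10}\bigr)\Bigl(\frac{18}5\Bigr)^m\frac{\sqrt r}{2^r}\,D_r(A).
\]
Finally, $1+\sqrt{9m+10}\le6+2m/3\le6(10/9)^m$ and $6\cdot72\sqrt{13}/25<64$. This proves \eqref{eq:converse}.\qed

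\section{Proof of Theorem \ref{t:gomory}}

Write $z=z^*$ and use the notation of Lemma \ref{l:face}. By part (i), it suffices to find a vertex $x^*$ of $F$ satisfying the bounds with $r=\dim F$. For $r=0$ take $x^*=z$. For $r\ge1$, let $G$ be a basis matrix of $\Lambda_\mu$. Lemma \ref{l:minors} bounds its maximal minors by $\Sigma(A)/\gcd(A)$ and gives $|I|\le r+d$.

Suppose that $r=1$, and let $g$ be the only column of $G$. The points $z\pm g$ are not both in $F$. After a change of sign, $g_i\ge z_i+1$ for some $i\in I$. The largest $\theta$ with $z-\theta g\in F$ therefore satisfies $0\le\theta\le z_i/g_i\le1-1/\|g\|_\infty$. The point $x^*=z-\theta g$ is a vertex of $F$, and $\|x^*-z\|_\infty\le\|g\|_\infty-1$. This proves \eqref{eq:g1}.

Now let $r\ge2$. Lemma \ref{l:face}(ii) and the Cauchy--Binet formula give
\[
1\le\det(L)^2=\sum_{J\subseteq I,\ |J|=r}\frac{(\det G^J)^2}{\prod_{j\in J}(z_j+1)^2}.
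\]
Choose $J$ to maximise the summand; this corresponds to the choice of basis in \cite[Section 4]{ACHW}. Then
\begin{equation}\label{eq:product}
\prod_{j\in J}(z_j+1)\le\binom{r+d}{d}^{1/2}|\det G^J|.
\end{equation}

Let $x^*$ be a vertex of $F$ minimising $\sum_{j\in J}x_j$ over $F$. Then
\[
\|x^*_J-z_J\|_1\le\|x^*_J\|_1+\|z_J\|_1\le2\|z_J\|_1.
\]
If $b$ lies in the column span of $A_\tau$, then $P_\tau(A,b)$ is a translated cone whose apex vanishes on $\bar\tau$, and so $x^*_J=0$. In either case, $\|x^*_J-z_J\|_1\le\kappa\|z_J\|_1$.

Every $y\in V_\mu$ equals $G(G^J)^{-1}y_J$. By Cramer's rule, each nonzero entry of $G(G^J)^{-1}$ is, up to sign, a maximal minor of $G$ divided by $\det G^J$. Hence
\begin{equation}\label{eq:cramer}
\|x^*-z\|_\infty\le\frac{\kappa\|z_J\|_1}{|\det G^J|}\cdot\frac{\Sigma(A)}{\gcd(A)}.
\end{equation}
It remains to use the sum-product inequality of \cite{ACHW}. Since $r\ge2$ and $z_j\ge1$ for $j\in J$,
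\[
\prod_{j\in J}\frac{z_j+1}2\ge1+\sum_{j\in J}\frac{z_j-1}2\ge\frac{\|z_J\|_1}r.
\]
Combining this with \eqref{eq:product} and \eqref{eq:cramer} gives \eqref{eq:g2}.\qed

\section{Proof of Theorem \ref{t:sharp}}

In this section the variables of each system are numbered from $0$, and $\mathbf 1$ denotes an all-ones vector.

\begin{lemma}\label{l:binary}
If $x\in\Z^r_{\ge0}$ and $\sum_{j=1}^r2^{j-1}x_j\equiv-1\pmod{2^r}$, then $\sum_jx_j\ge r$, with equality only for $x=\mathbf 1$.
\end{lemma}

\begin{proof}
If $x_j\ge2$, decrease $x_j$ by $2$ and, when $j<r$, increase $x_{j+1}$ by $1$. This preserves the congruence and lowers the sum. The process ends at a $0/1$ solution, and the only such solution is $\mathbf 1$.
\end{proof}

\subsection*{Part (i)}
We use the knapsack coefficients from the sharpness proof in \cite{ACHW}, with different right-hand sides. For integers $k\ge1$ and $h\ge0$, consider $a^\top x=b_h$, where
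\begin{equation}\label{eq:knap}
a_0=2^r,\qquad a_j=2^{j-1}+k2^r\quad(1\le j\le r),\qquad b_h=ha_0+\sum_{j=1}^ra_j.
\end{equation}
Then $\gcd(a)=1$, $\|a\|_\infty\le(k+1)2^r$, and $\|a\|_2\sim\sqrt r\,k2^r$ as $k\to\infty$.

By Lemma \ref{l:binary}, the point $z^*=(h,\mathbf 1)$ is the unique minimiser of $x_1+\dots+x_r$ on $C_{\{0\}}(a^\top,b_h)$. It is thus a vertex of this polyhedron, and also of $P_I(a^\top,b_h)$. Its $\ell_\infty$-distance from the vertex $(b_h/a_0)e_0$ is at least $rk$.

For $h=rk$, all other vertices have $x_0=0$, so they too are at distance at least $rk$. For $h=0$ we have $b_0<(r+1)k2^r$. Every feasible integer point then has $x_1+\dots+x_r\le r$, and so equals $z^*$. Since $rk\sim\sqrt r\,2^{-r}\|a\|_2$, the choices $b=b_{rk}$ and $b'=b_0$ with $k$ large prove (i) for $m=1$. For larger $m$, add $m-1$ new variables, each fixed to $1$ by its own equation.

\subsection*{Part (ii)}
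Consider the system $Bx=(6h+3,0)^\top$ in the variables $x_0,\dots,x_4$, where
\[
B=\begin{pmatrix}6&2&-2&3&0\\0&1&1&-1&-1\end{pmatrix}.
\]
The absolute values of the maximal minors of $B$ are $6,6,6,6,4,5,2,1,2,3$. Thus $\Sigma(B)=6$ and $\gcd(B)=1$.

In an integer solution with $x_1,\dots,x_4\ge0$, the entry $x_3$ is odd, $x_1\equiv x_2\pmod3$, and $x_1+x_2=x_3+x_4\ge1$. It follows that $x_1+x_2\ge2$, with equality only at $(h,1,1,1,1)$. This point is therefore a vertex of the integer hull of the relaxation in which $x_0$ is free.

Let $Ax=b$ be the direct sum of $d$ copies of this system and one copy of \eqref{eq:knap} with $r'=r-3d$ in place of $r$. Take $h=r'k$ in all blocks, and let $\tau$ index the $d+1$ variables $x_0$. The nonzero maximal minors of $A$ are, up to sign, products of those of its blocks. Hence $\gcd(A)=1$ and
\[
\Sigma(A)\le6^d(k+1)2^{r'}=(3/4)^d(k+1)2^r.
\]

The point $z^*$ with entries $h$ on $\tau$ and $1$ elsewhere is a vertex of the product $C_\tau(A,b)$. Being feasible, it is also a vertex of $P_I(A,b)$. The polyhedron $P(A,b)$ has a vertex with support $\tau$. The knapsack block shows that its $\ell_\infty$-distance from $z^*$ is at least $r'k$. Since supports of vertices are independent, every other vertex has a zero entry in $\tau$, and so is at distance at least $h=r'k$. Taking $k$ large proves (ii).

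\subsection*{Part (iii)}
Put $a_0=r+1$, $a_j=1+(r+1)(k+2^{j-1})$ for $1\le j\le r$, and $b=a_1+\dots+a_r$. Then $\gcd(a)=1$. For large $k$, every feasible integer point satisfies $x_1+\dots+x_r\le r$, and reduction modulo $r+1$ shows that equality holds. The equation then becomes
\[
x_0+\sum_{j=1}^r2^{j-1}x_j=2^r-1.
\]

Minimise $x_0+M(x_1+\dots+x_r)$, where $M>\|a\|_\infty/a_0$. By Lemma \ref{l:binary}, the unique integer minimiser is $z^*=(0,\mathbf 1)$. Since $1/a_0<M/a_j$ for $j\ge1$, the unique real minimiser is $x^*=(b/a_0)e_0$. As $k\to\infty$,
\[
\frac{\|x^*-z^*\|_\infty}{\|a\|_\infty}\longrightarrow\frac r{r+1}>\frac12.
\]
This proves (iii).\qed

\end{document}
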